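# Slowly Shrinking Grains of Truth Need Not Be Reflective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reflective oracle generates a class of strategies that is closed under computation, contains a prior dominating all its members, and contains the optimal responses to that prior. Wyeth, Hutter, Leike and Taylor asked how far this solution of the grain of truth problem is unique. We locate the boundary of uniqueness among classes generated by an oracle (a sequence of real numbers), for finite action and percept sets and geometric discounting.

Let $g$ be any computable, nondecreasing, unbounded function. We construct classes that are not the class of any reflective oracle, but contain a prior that dominates each member with a factor $c/g(t)$ at time $t$. They contain exactly optimal responses to this prior in every computable game. They also contain an exploring policy whose self-play, in every unknown game of the class, is an $\varepsilon$-equilibrium with probability at least $1-\varepsilon$ at all but $o(g(N))$ of the first $N$ times. Such classes can be limit-computable, and every reflective class properly contains one.

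The exceptional times cannot be removed. A class contains a policy that is asymptotically optimal in mean in all its environments if and only if it is reflective. Optimality in mean along one infinite computable set of times already forces this.

## 1 Introduction

Rational learning in games requires a class of strategies whose members can learn to predict one another [KL93]. If the class is closed under computation, then with every learner it contains opponents that compute the learner's behavior and work against it. Reflective oracles overcome this difficulty [FTC15, LTF16]. Wyeth, Hutter, Leike and Taylor [WHLT25] use them to obtain a class $\mathcal P^O_{\rm refl}$ with a prior $\zeta$ such that $\zeta\ge c_\pi\pi$ for every member $\pi$. They ask how central and how unique reflective oracles are among solutions to the problem.

A reflective oracle does more than support learning. It selects a better action in every decision problem it can describe, however small the difference in value. We ask whether a class that learns its own members must have this ability. The answer depends on an arbitrarily small change in what learning means:

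> *A class whose learner is asymptotically optimal in mean throughout the class must be reflective. If the learner is allowed a sparse set of exceptional times, however sparse, the class need not be reflective.*

**Solution overview.** Section 2 isolates a property of reflective classes that we call sign selection. Section 4 constructs oracles that lack it. For the $i$-th algorithm we place a small vector $u_i$ in the oracle and choose between $u_i$ and $-u_i$ so that the algorithm gets its direction wrong.

The prior must not reveal these choices, although it has to predict strategies that can read them. We use a separate prior for each horizon $H_k$. This prior averages over the first $k$ choices, at a cost of $2^k$. A theorem of Borsuk–Ulam type lets us arrange that the later choices have no effect on the mixture it must dominate. Widely spaced horizons make the cost grow as slowly as we please.

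Sections 5 and 6 derive the consequences for Bayesian players and unknown games. Section 7 proves the converse by extracting a reflective oracle from an arbitrary learner.

**Contributions.** Theorem 7 gives non-reflective classes that are closed under computation and learn their own members, with arbitrarily slowly growing loss. Theorem 8 shows that this is sharp. It is a converse to the convergence theorem of [WHLT25] for unknown games, and it makes no assumption that the players are Bayesian.

## 2 Mathematical Preliminaries

**Notation.** The action set $\mathcal A\supseteq\{0,1\}$ and the percept set $\mathcal E$ are finite. Each percept $e$ carries a rational reward $r(e)\in[0,1]$, and the rewards $0$ and $1$ both occur. We fix a rational discount factor $\gamma\in(0,1)$. The norm $\|\cdot\|$ is Euclidean, and $\operatorname{clip}$ is truncation to $[-1,1]$ unless another interval is shown.

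For a history $h=a_1e_1\dots a_te_t$, a strategy (policy) $\pi$ and an environment $\mu$, write
$$\pi(h)=\prod_{s\le t}\pi(a_s|h_{<s}),\qquad \mu(h)=\prod_{s\le t}\mu(e_s|h_{<s}a_s).$$
In this product form, strategies and environments are defined by linear conditions, and mixtures are convex combinations. The history distribution is $\mu^\pi(h)=\pi(h)\mu(h)$.

The values $V^\pi_\mu$, $V^*_\mu$ and the optimal action values $Q^*_\mu$ are normalized to $[0,1]$. Put
$$G_t(\pi,\mu)=\mathbb E^\pi_\mu\big[V^*_\mu(h_{<t})-V^\pi_\mu(h_{<t})\big].$$
The policy is *asymptotically optimal in mean* in $\mu$ if $G_t(\pi,\mu)\to0$.

**Multi-player games.** An $n$-player game $\sigma$ assigns a distribution on $\mathcal E^n$ to each joint history and joint action. Players see only their own actions and percepts. Given the opponents' strategies, summing out their actions and percepts gives player $i$'s *subjective environment* $\sigma_i$. Following the criterion of [WHLT25], play is an *$\varepsilon$-equilibrium at time $t$* if
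$$V^*_{\sigma_i}(h^i_{<t})-V^{\pi_i}_{\sigma_i}(h^i_{<t})\le\varepsilon\quad\text{for all } i.$$

**Oracle access.** An *oracle* is a point $X\in\Omega=[-1,1]^{\mathbb N}$. We give $\Omega$ the metric $\operatorname{dist}(p,p')=\sup_i2^{-i}|p_i-p_i'|$. A subset is *effectively closed* if its complement is a computably enumerable union of rational open boxes.

**Definition 1 (estimable).** A *name* of $X$ supplies, for each $i$ and $k$, a rational at distance less than $2^{-k}$ from $X_i$. A family of reals is *$X$-estimable* if one algorithm approximates its members to any requested precision, given any name of $X$.

This is the reducibility of the continuous degrees [Mil04]. It has an equivalent sampling form. An *$X$-machine* is a probabilistic Turing machine that may ask queries $(i,a,b)$ with rational $a<b$. Independently of earlier queries, the answer is $1$ with probability $\operatorname{clip}_{[0,1]}\frac{X_i-a}{b-a}$, and is $0$ otherwise. Enumerate the machines as $T_1,T_2,\dots$, and let $\lambda^X_T(\alpha|w)$ be the probability that $T$ outputs $\alpha$ on input $w$.

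**Lemma 2 (sampling).** A family of distributions on a finite set is $X$-estimable iff an $X$-machine samples it.

*Proof.* The answer $1$ certifies $X_i>a$, and the answer $0$ certifies $X_i<b$. So a machine can produce a valid name of $X$ by trisection. It samples an estimable distribution by comparing a uniform random real with increasingly precise estimates of the cumulative probabilities.

Conversely, the probabilities of each output within $s$ steps are computable functions of $X$. They increase to limits whose sum is $1$, which bounds the approximation error. ∎

**Definition 3 (oracle classes).** $\mathcal P^X$ and $\mathcal G^X$ are the strategies and games with $X$-estimable conditionals. $\mathcal M^X$ is the set of environments for which $h\mapsto\mu(h)$ is $X$-estimable.

For $\mu\in\mathcal M^X$, the procedure of Lemma 2 samples the conditionals at all histories with $\mu(h)>0$. A game in $\mathcal G^X$ with opponents in $\mathcal P^X$ gives $\sigma_i\in\mathcal M^X$, because $\sigma_i(h)$ is a finite sum of finite products.

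**Reflective oracles.** We use the typed definition of [WHLT25]. A randomized oracle $O$ is *reflective* if, for every machine $T$ with access to $O$, every input $w$, and each type $\mathcal B\in\{\mathcal A,\mathcal E\}$, there is a distribution $q$ on $\mathcal B$ such that:

- $q_\alpha\ge\lambda^O_T(\alpha|w)$ for all $\alpha\in\mathcal B$;
- the probability $O_\alpha(T,w,r)$ of answering $1$ equals $1$ for rational $r<q_\alpha$ and $0$ for $r>q_\alpha$.

The class $\mathcal P^O_{\rm refl}$ consists of the strategies sampled with access to $O$. The cutoffs $q$ complete each machine to a strategy and to an environment.

Let $X_O$ list these cutoffs. An $O$-machine can estimate $X_O$ by bisection. Each answer probability of $O$ is itself a cutoff, namely that of the machine that asks the query and outputs the answer. Hence $\mathcal P^O_{\rm refl}=\mathcal P^{X_O}$. We call $\mathcal P^X$ *reflective* if it equals some $\mathcal P^O_{\rm refl}$.

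**Definition 4 (sign selection).** A *sign* of a real $y$ is a number $z\in[-1,1]$ with $zy=|y|$. The oracle $X$ *selects signs* if every $X$-estimable sequence in $[-1,1]$ has an $X$-estimable sequence of signs.

**Lemma 5 (reflective classes select signs).** If $\mathcal P^X$ is reflective, then $X$ selects signs.

*Proof.* Let $\mathcal P^X=\mathcal P^O_{\rm refl}$ and let $(y_t)$ be $X$-estimable. Some $O$-machine $T$ plays $1$ at time $t$ with probability $(1+y_t)/2$, and plays $0$ otherwise. The strategy that plays the answer to the query $O_1(T,h_{<t},1/2)$ belongs to $\mathcal P^X$. Let $P_t$ be its probability of playing $1$ at time $t$ along a fixed computable history. Then $2P_t-1$ is a sign of $y_t$. ∎

## 3 The Shrinking Grain of Truth Problem

**Problem statement.** A *rate* is a computable, nondecreasing, unbounded function $g$ from the positive integers to themselves. An element $\zeta\in\mathcal P^X$ is *dominant* if each $\pi\in\mathcal P^X$ satisfies $\zeta\ge c\pi$ for some $c>0$. We let this constant shrink with time.

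**Definition 6 ($g$-grain of truth).** $X$ has a *$g$-grain of truth* if there are $\zeta\in\mathcal P^X$ and $\xi\in\mathcal M^X$ with the following properties.

1. For all $\pi\in\mathcal P^X$ and $\mu\in\mathcal M^X$ there is $c>0$ such that, for all $t\ge1$ and all histories $h$ of length $t$,
$$\zeta(h)\ge\frac{c}{g(t)}\pi(h),\qquad \xi(h)\ge\frac{c}{g(t)}\mu(h).$$
2. $\mathcal P^X$ contains an optimal strategy for $\xi$. For every computable game and every player, it also contains an optimal strategy against opponents who all use $\zeta$.

**History of the problem.** Kalai and Lehrer [KL93] introduced the grain of truth condition for repeated games, and [FY01, Nac05] found obstacles to satisfying it. The solutions in [LTF16, WHLT25] and the reflective universal inductor of [MNW+25] use domination with constant factors. Lehrer and Smorodinsky [LS96] showed that subexponentially shrinking factors suffice for prediction on a set of times of density one.

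Fixed points that withstand all algorithms with access to them go back to Levin's neutral measures [Lev76] and Miller's continuous degrees [Mil04]; see [DM13]. For ordinary Turing oracles, Greenberg, Miller and Nies [GMN21] prove a contrast similar to ours. Majorizing the optimal enumerable supermartingale requires a completion of arithmetic, while a related compression task does not. Their targets are fixed in advance. Ours depends on the oracle being constructed.

Kusum [Kus26] constructs a dominant reflective predictor from which its whole class can be computed. Lemma 15 below gives this conclusion for every dominant predictor and for much weaker learners.

Our main results are the following.

**Theorem 7 (non-reflective grains of truth).** For every rate $g$ there is a nonempty effectively closed set $C\subseteq\Omega$ such that every $X\in C$ has these properties.

1. $X$ has a $g$-grain of truth.
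2. There is $\pi\in\mathcal P^X$ such that, for every $\sigma\in\mathcal G^X$ and $\varepsilon>0$, self-play of $\pi$ is an $\varepsilon$-equilibrium with probability at least $1-\varepsilon$ at all but $o(g(N))$ times $t\le N$.
3. $\mathcal P^X$ is not reflective.

For some $X\in C$, all members of $\mathcal P^X$ are limit-computable. For every reflective oracle $O$, some $X\in C$ satisfies $\mathcal P^X\subsetneq\mathcal P^O_{\rm refl}$.

**Theorem 8 (learning without exceptions forces reflection).** For any oracle $X$ and any $n\ge1$, the following are equivalent.

- (a) $\mathcal P^X$ is reflective.
- (b) $\mathcal P^X$ has a dominant element.
- (c) Some $\pi\in\mathcal P^X$ is asymptotically optimal in mean in every $\mu\in\mathcal M^X$.
- (d) There are $\pi\in\mathcal P^X$ and an infinite computable set $S$ such that $G_t(\pi,\mu)\to0$ along $S$ for every $\mu\in\mathcal M^X$.
- (e) There are $\pi_1,\dots,\pi_n\in\mathcal P^X$ such that, in every $n$-player game of $\mathcal G^X$ and for every $\varepsilon>0$, the probability of $\varepsilon$-equilibrium at time $t$ tends to $1$.

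## 4 Non-Reflective Oracles

Fix a rate $g$. Put $H_0=0$, and choose computable horizons $0<H_1<H_2<\dots$ with $g(H_k)\ge4^k$.

Let $D_k\subseteq[0,1]^{N_k}$ be the set of pairs of a strategy and an environment, tabulated in product form up to length $H_k$. This is a nonempty rational polytope. Put
$$d_i=2^i(N_1+\dots+N_i).$$
Divide the coordinates of $p\in\Omega$ computably into three parts, $p=(x,z,u)$, with blocks
$$x_k\in[-1,1]^{N_k},\qquad z_j\in[-1,1],\qquad u_i\in[-1,1]^{d_i+1}.$$
The part $x$ will hold the priors, $z$ will provide optimal responses, and $u$ will prevent sign selection.

**The priors.** With oracle $p$, the machine $T_j$ defines a possibly defective strategy $\pi_j^p$ and environment $\mu_j^p$ by taking products of its output probabilities. Let
$$M^p=\sum_j2^{-j}(\pi_j^p,\mu_j^p).$$
Let $M^p_s$ be the same sum over $j\le s$, with each call of a machine stopped after $s$ steps. Its entries are computable continuous functions of $p$, and they increase to those of $M^p$.

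Now replace every missing or ill-typed output by a default symbol, and give the remaining weight $2^{-s}$ to the uniform pair. This gives continuous maps
$$A_{k,s}:\Omega\to D_k,\qquad A_{k,s}(p)\ge M^p_s\ \text{ up to length }H_k.\tag{1}$$

**The responses.** Run $T_j$ on empty input with access only to $x$. Let $P_{j,s}^b(x)$ be the probability of output $b$ within $s$ steps, and define the computable function
$$y_j(x)=\sum_{s\ge1}2^{-s}\big(P^1_{j,s}(x)-P^0_{j,s}(x)\big).$$
We will require $z_j$ to be a sign of $y_j(x)$.

**Diagonalization.** Let $\Phi_1,\Phi_2,\dots$ enumerate the algorithms that have access to a name. A *prediction* is a tuple $(i,c,\rho,r)$, where $c\in\Omega$ is rational and finitely supported, $\rho\in(0,1]$ is rational, and $r\in\mathbb Q^{d_i+1}$. We require a halting run of $\Phi_i$ on input $i$, with output $r$, in which every approximation received is valid for all $p$ with $\operatorname{dist}(p,c)\le4\rho$.

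Predictions are computably enumerable. List them as $(i_m,c_m,\rho_m,r_m)$ for $m\ge1$, and set $\delta_m=2^{-m}\min_{l\le m}\rho_l$. Then
$$\sum_{l\ge m}\delta_l\le\rho_m.\tag{2}$$
Consider the following condition on $p$.

> $(R_m)$ If $\operatorname{dist}(p,c_m)<\rho_m$, then $\|u_{i_m}\|\ge\delta_m$, and there is $l\le m$ with $i_l=i_m$, $\operatorname{dist}(p,c_l)\le4\rho_l$ and $\langle r_l,u_{i_m}\rangle\le0$.

Its hypothesis is open and its conclusion is closed. The condition is therefore effectively closed, uniformly in $m$.

**Lemma 9 (failure of sign selection).** An oracle $X$ satisfying every $(R_m)$ does not select signs.

*Proof.* Suppose it does. The signs of the coordinates of $u_j$ form $X$-estimable vectors $w_j$ with $\langle w_j,u_j\rangle\ge\|u_j\|$. Choose $i$ such that $\Phi_i$, on input $j$ and any name of $X$, returns a rational vector at distance less than $1$ from $w_j$.

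A run on input $i$ uses finitely many strict error bounds, and these remain valid near $X$. So there is a prediction $m$ with $i_m=i$ and $\operatorname{dist}(X,c_m)<\rho_m$. By $(R_m)$ we have $u_i\ne0$. Let $l$ be the index supplied by $(R_m)$.

Since $\operatorname{dist}(X,c_l)\le4\rho_l$, the vector $r_l$ is the output of $\Phi_i$ on input $i$ and some name of $X$. Hence $\|r_l-w_i\|<1$, and
$$\langle r_l,u_i\rangle>\langle w_i,u_i\rangle-\|u_i\|\ge0.$$
This contradicts $(R_m)$. ∎

**The set $C$.** Let $C_s$ consist of the points $p=(x,z,u)$ such that:

- $x_k\in D_k$ for all $k$;
- $x_k\ge2^{-k}M^p_s$ up to length $H_k$, for $k\le s$;
- $z_jy_j(x)\ge|y_j(x)|-1/s$ for all $j$;
- $(R_m)$ holds for $m\le s$.

These sets decrease and are uniformly effectively closed. Put $C=\bigcap_sC_s$.

To show that $C$ is nonempty we combine the Brouwer and Borsuk–Ulam theorems. The next lemma is a parity statement of the kind used by Ramos [Ram96]. Appendix A contains a proof. For $\theta\in\{\pm1\}^L$ and $v=(v_1,\dots,v_L)$, write $\theta v=(\theta_iv_i)_i$ and $\theta_I=\prod_{i\in I}\theta_i$.

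**Lemma 10 (symmetric fixed points).** Let $D\subseteq\mathbb R^N$ be nonempty, compact and convex, and let $\mathbb S=S^{d_1}\times\dots\times S^{d_L}$ with all $d_i\ge1$. Let $F:D\times\mathbb S\to D$ and $E_{i,l}:D\times\mathbb S\to\mathbb R$, for $i\le L$ and $1\le l\le d_i$, be continuous. Suppose that
$$F(x,\theta v)=F(x,v),\qquad E_{i,l}(x,\theta v)=\theta_{I(i,l)}E_{i,l}(x,v),$$
where $I(i,l)\subseteq\{1,\dots,L\}$ has largest element $i$. Then some $(x,v)$ satisfies $F(x,v)=x$ and $E_{i,l}(x,v)=0$ for all $i,l$.

**Theorem 11 (existence).** $C$ is nonempty.

*Proof.* By compactness it suffices to find a point in each $C_s$. Fix $s$, and let $L=\max(s,i_1,\dots,i_s)$. Fix $x_k\in D_k$ arbitrarily for $k>s$, and let the remaining blocks of $x$ range over $D=D_1\times\dots\times D_s$.

*Step 1: a continuous family of oracles.* Define
$$\chi_m(p)=\operatorname{clip}_{[0,1]}\big(3-\operatorname{dist}(p,c_m)/\rho_m\big).$$
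Given $(x,v)\in D\times\mathbb S$, start from $p^0=(x,z,0)$, where $z_j=\operatorname{clip}(s\,y_j(x))$. For $m=1,\dots,s$, obtain $p^m$ from $p^{m-1}$ by adding
$$\delta_m\,\chi_m(p^{m-1})\,v_{i_m}$$
to the block $u_{i_m}$. Write $p(x,v)=p^s$.

By (2) this point lies in $\Omega$. It depends continuously on $(x,v)$, and it satisfies the first and third conditions defining $C_s$.

*Step 2: for every $(x,v)$ there is $\theta$ such that $p(x,\theta v)$ satisfies $(R_1),\dots,(R_s)$.* We choose the signs while running the recursion. At the first step $l$ with $i_l=i$ and $\chi_l(p^{l-1})>0$, choose $\theta_i$ so that $\langle r_l,\theta_iv_i\rangle\le0$. This sign has had no effect on earlier steps, so the choices are consistent. Set unused signs to $1$.

Let $p=p(x,\theta v)$, and suppose $\operatorname{dist}(p,c_m)<\rho_m$ for some $m\le s$. By (2), $\operatorname{dist}(p^{m-1},c_m)<2\rho_m$, so $\chi_m(p^{m-1})=1$. Put $i=i_m$. All increments of $u_i$ are nonnegative multiples of $\theta_iv_i$, so $\|u_i\|\ge\delta_m$.

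The sign $\theta_i$ was chosen at a step $l\le m$, and thus $\langle r_l,u_i\rangle\le0$. At that step $\operatorname{dist}(p^{l-1},c_l)<3\rho_l$. By (2), $\operatorname{dist}(p,c_l)\le4\rho_l$. This proves $(R_m)$.

*Step 3: there is $(x,v)$ such that the second condition holds for every $\theta$.* For $k\le s$ and $I\subseteq\{1,\dots,L\}$, take the Fourier coefficient
$$\widehat A_{k,I}(x,v)=2^{-L}\sum_\theta\theta_I\,A_{k,s}\big(p(x,\theta v)\big).$$
It satisfies $\widehat A_{k,I}(x,\theta v)=\theta_I\widehat A_{k,I}(x,v)$. By convexity, $F=(\widehat A_{k,\emptyset})_{k\le s}$ takes values in $D$.

For each $i$, let the functions $E_{i,l}$ list the coordinates of all $\widehat A_{k,I}$ with $k<i=\max I$. There are at most $2^{i-1}(N_1+\dots+N_{i-1})\le d_i$ of them. Fill the rest of the list with zero functions.

Take $(x,v)$ from Lemma 10. At this point $\widehat A_{k,I}=0$ unless $I\subseteq\{1,\dots,k\}$. By Fourier inversion, $A_{k,s}(p(x,\theta v))$ depends only on $\theta_1,\dots,\theta_k$. The fixed point equation says that $x_k$ is the average of these $2^k$ nonnegative vectors. Therefore
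$$x_k\ge2^{-k}A_{k,s}\big(p(x,\theta v)\big)\quad\text{for all }\theta\text{ and all }k\le s.$$
By (1) this gives the second condition. Choosing $\theta$ as in Step 2 gives a point of $C_s$. ∎

## 5 Bayesian Players

**Theorem 12 (a shrinking grain of truth).** Every $X\in C$ has a $g$-grain of truth.

*Proof.* Write $X=(x,z,u)$. Extend the tables $x_k$ beyond length $H_k$ by uniform conditionals, and put
$$(\zeta,\xi)=\sum_k2^{-k}x_k.$$
These mixtures are $x$-estimable in product form. On histories of length $t$ with $H_{k-1}<t\le H_k$,
$$(\zeta,\xi)\ge4^{-k}M^X\ge\frac{M^X}{4g(t)}.$$
Every member of $\mathcal P^X$ or $\mathcal M^X$ occurs in $M^X$ with positive weight. This proves the inequalities of Definition 6. In particular $\zeta$ and $\xi$ have full support, so their conditionals are estimable.

Next, every *$x$-estimable* sequence $(b_i)$ has $X$-estimable signs. Let $T_{j(i)}$ estimate $b_i$ until it is certified positive or negative, and then output $1$ or $0$ respectively. The function $j(i)$ is computable. If $b_i\ne0$, then $y_{j(i)}(x)$ is nonzero and has the same sign. So $z_{j(i)}$ is a sign of $b_i$.

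Let $\nu$ be $\xi$, or the subjective environment formed by a computable game and opponents using $\zeta$. In either case $\nu$ is $x$-estimable. Put $W(h,a)=\nu(h)Q^*_\nu(h,a)$, with value $0$ if $\nu(h)=0$. Then
$$W(h,a)=\sum_e\Big[(1-\gamma)r(e)\nu(hae)+\gamma\max_{a'}W(hae,a')\Big].$$
Truncation at depth $m$ causes error at most $\gamma^m$, so $W$ is $x$-estimable.

Compare the actions one after another, as in [FTC15]. Replace the current action $a$ by the next action $a'$ with probability $(1+z)/2$, where $z$ is the selected sign of $W(h,a')-W(h,a)$. The surviving action always maximizes $W(h,\cdot)$. This defines an optimal strategy in $\mathcal P^X$. ∎

**Computability.** The binary expansions of the points of $C$ are the paths of an infinite computable binary tree. The halting problem computes its leftmost path, and hence a name of some $X\in C$. Every $X$-estimable function is then limit-computable.

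For the inclusion in reflective classes we use a theorem of Miller [Mil04]. *If an oracle is not equivalent, under estimability, to any binary sequence, then the binary sequences estimable from it form a Scott set.* In particular, they include a path through every infinite computable binary tree.

**Theorem 13 (inside every reflective class).** For every reflective $O$ there is $X\in C$ with $\mathcal P^X\subsetneq\mathcal P^O_{\rm refl}$.

*Proof.* Suppose $X_O$ were equivalent to a binary sequence $Y$. Put $b_i=2^{-s}$ if the $i$-th deterministic $Y$-machine outputs $1$ on input $i$ at step $s$. Put $b_i=-2^{-s}$ if it outputs $0$ at step $s$, and $b_i=0$ otherwise. By Lemma 5, $Y$ computes rationals $r_i$ within $1/2$ of signs of $b_i$. The indicator of $r_i<0$ is then a total $Y$-computable binary function that differs from every such function, which is absurd.

By Miller's theorem, some $X\in C$ is $X_O$-estimable. Hence $\mathcal P^X\subseteq\mathcal P^O_{\rm refl}$. Lemmas 5 and 9 exclude equality. ∎

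## 6 Asymptotic Optimality in Unknown Games

**An exploring policy.** Let $\xi\in\mathcal M^X$ have full support, and let $\eta(h)\in[0,1]$ be $X$-estimable. At a history $h=h_{<t}$ define
$$\pi(a|h)=\frac{\eta(h)}{|\mathcal A|}+(1-\eta(h))\frac{\exp(tQ^*_\xi(h,a))}{\sum_{a'}\exp(tQ^*_\xi(h,a'))}.\tag{3}$$
This policy belongs to $\mathcal P^X$. Its one-step loss in $\mu$ is
$$\ell_t=V^*_\mu(h_{<t})-\sum_a\pi(a|h_{<t})Q^*_\mu(h_{<t},a)\in[0,1].$$
For any policy, iterating the Bellman equation gives
$$G_t(\pi,\mu)=\sum_{s\ge0}\gamma^s\,\mathbb E^\pi_\mu\ell_{t+s}.\tag{4}$$

Let $\Delta^{\pi'}_m(\mu,h)$ be the total variation distance between $\mu^{\pi'}$ and $\xi^{\pi'}$ on the $m$ steps following $h$. Omit the superscript when $\pi'$ is uniform. Every policy has $\Delta^{\pi'}_m\le|\mathcal A|^m\Delta_m$, so
$$|Q^*_\mu-Q^*_\xi|\le\gamma^m+|\mathcal A|^m\Delta_m.$$
The exponential weights in (3) lose at most $(\ln|\mathcal A|)/t$ against the maximum of $Q^*_\xi$. Consequently, for every $m$,
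$$\ell_t\le\eta(h_{<t})+\frac{\ln|\mathcal A|}{t}+2\gamma^m+2|\mathcal A|^m\Delta_m(\mu,h_{<t}).\tag{5}$$
Each step lies in at most $m$ windows of length $m$. Pinsker's inequality and the chain rule therefore give
$$\sum_{t\le N-m}\mathbb E^\pi_\mu\big[\Delta^\pi_m(\mu,h_{<t})^2\big]\le\frac m2\,\mathbb E^\pi_\mu\ln\frac{\mu(h_{1:N})}{\xi(h_{1:N})}.\tag{6}$$

**Theorem 14 (convergence outside a sparse set).** If $X$ has a $g$-grain of truth, then some $\pi\in\mathcal P^X$ satisfies, for all $\mu\in\mathcal M^X$ and $\varepsilon>0$,
$$\#\{t\le N:G_t(\pi,\mu)>\varepsilon\}=o(g(N)).$$

*Proof.* Use (3) with $\eta(h_{<t})=\eta_t=1/(1+\ln g(t))$. For $t\le N-m$ we have $\Delta^\pi_m\ge\eta_N^m\Delta_m$. By (6) and Jensen's inequality, for fixed $m$,
$$\sum_{t\le N-m}\big(\mathbb E^\pi_\mu\Delta_m(\mu,h_{<t})\big)^2\le\frac m2(1+\ln g(N))^{2m}\ln\frac{g(N)}c=o(g(N)).$$
Given $\delta>0$, choose $m$ with $2\gamma^m<\delta/2$. Since $\eta_t\to0$, inequality (5) shows that $\mathbb E\ell_t>\delta$ at only $o(g(N))$ times $t\le N$.

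Finally, choose $J$ with $\gamma^J/(1-\gamma)\le\varepsilon/2$. By (4), $G_t>\varepsilon$ implies $\mathbb E\ell_{t+s}>\varepsilon(1-\gamma)/2$ for some $s<J$. The count follows. ∎

*Proof of Theorem 7.* Theorems 11 and 12 give a nonempty $C$ satisfying part 1. For part 2, let all $n$ players use the policy of Theorem 14. Their subjective environments lie in $\mathcal M^X$. Thus all $n$ expected value gaps are at most $\varepsilon^2/n$, except at $o(g(N))$ times $t\le N$. Markov's inequality and a union bound give the claim. Lemmas 5 and 9 give part 3. The last two assertions were proved in Section 5. ∎

## 7 An Impossibility Result

We now show that no non-reflective oracle class can dispense with the exceptional times. Guessing binary sequences is already hard enough.

A *source* is a measure $\beta$ on binary sequences with positive, $X$-estimable cylinder probabilities. A *guesser* is a function $f:\{0,1\}^*\to[0,1]$, giving the probability of guessing that the next bit is $1$. Its regret $\operatorname{Reg}_t(f,\beta)$ is the best possible probability of guessing bit $t$ under $\beta$, minus the probability that $f$ does so.

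**Lemma 15 (learners select signs).** Let $f$ be $X$-estimable and let $S$ be infinite and computable. Suppose $\operatorname{Reg}_t(f,\beta)\to0$ along $S$ for every source $\beta$. Then $X$ selects signs, and $X$ is estimable from the values of $f$.

**Proof idea.** A source can announce a question and then reveal its answer. The guesses of $f$ form one table of answers for each preceding history. At every large scale, at least one of these tables must be correct. Bounded ambiguity can be removed by finite advice [Joc89], but here the number of tables grows. We arrange the questions so that the correct answers at one scale select correct tables at the next.

*Proof.* Let $(y_i)$ be an $X$-estimable sequence in $[-1,1]$. Choose computable times $t_k\in S$ with $t_k\ge3t_{k-1}$.

*Step 1: the questions.* For $k\ge3$ let
$$Q_k=\{1,\dots,k\}\cup\{(j,\tau):3\le j\le k+1,\ \tau\in\{0,1\}^*,\ |\tau|<t_{j-2}\}.$$
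Put $L_k=t_k-t_{k-2}-1$. Then $|Q_k|\le2^{t_{k-1}+2}\le2^{L_k}$, so we can fix computable injections $\kappa_k:Q_k\to\{0,1\}^{L_k}$. For $h\in\{0,1\}^{t_{k-2}}$ and $q\in Q_k$, write $f_k(h,q)=f(h\,\kappa_k(q))$. This is a guess at time $t_k$.

For a family $Y$ of numbers in $[-1,1]$ indexed by $\bigcup_kQ_k$, define
$$\operatorname{err}_k(h,q,1)=(Y_q)^+\big(\tfrac23-f_k(h,q)\big)^+,\qquad
\operatorname{err}_k(h,q,0)=(-Y_q)^+\big(f_k(h,q)-\tfrac13\big)^+,$$
where $a^+=\max(a,0)$. Let $\operatorname{err}_k(h)$ be the maximum of these numbers over $q\in Q_k$ and both bits. Define $Y$ by
$$Y_i=y_i,\qquad Y_{(k,\tau)}=\frac14\Big(\min_{h\sqsupseteq\tau0}\operatorname{err}_k(h)-\min_{h\sqsupseteq\tau1}\operatorname{err}_k(h)\Big).\tag{7}$$
The right side is a contraction with constant $1/2$ in the supremum norm, and each coordinate depends on finitely many others. So (7) has a unique solution, and iteration estimates it from $X$.

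*Step 2: for all large $k$, some $h$ has $\operatorname{err}_k(h)=0$.* Put $c_k=\min_h\operatorname{err}_k(h)\le1$. If the claim fails, then $c_k>0$ for infinitely many $k$ of one parity. Restrict to that parity, and let
$$m_k=\max\{2^{-j}c_j:j\ge k,\ j\equiv k \pmod 2\}.$$
These maxima are attained, positive and $X$-estimable. Each maximizing index $j$ has $m_j=2^{-j}c_j$. Hence $m_k\le c_k$ infinitely often.

Define a source $\beta$ in consecutive blocks $(t_{k-2},t_k]$ for $k\ge3$ of the chosen parity, using fair bits before the first block. After $h\in\{0,1\}^{t_{k-2}}$, give every string of length $L_k+1$ the weight $m_k2^{-L_k-1}/10$. Add $\operatorname{err}_k(h,q,b)$ to the weight of $\kappa_k(q)b$. Draw the next block in proportion to these weights. They are positive and $X$-estimable, so $\beta$ is a source.

Suppose $m_k\le c_k$. After every $h$, with probability at least $10/11$, the block is some $\kappa_k(q)b$ with $\operatorname{err}_k(h,q,b)>0$. On this event, $b=1$ exactly when $Y_q>0$, and $f$ guesses $b$ with probability less than $2/3$.

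Guessing according to the sign of $Y_q$ thus succeeds with probability at least $30/33$, whereas $f$ succeeds with probability at most $23/33$. So $\operatorname{Reg}_{t_k}(f,\beta)\ge7/33$ infinitely often, a contradiction.

*Step 3: selecting correct tables.* Fix $k_0\ge3$ with $c_k=0$ for all $k\ge k_0$. If $\operatorname{err}_k(h)=0$, then
$$\hat f_k(h,q)=\operatorname{clip}(6f_k(h,q)-3)$$
is a sign of $Y_q$ for every $q\in Q_k$. Hard-code one such $h$ for $k_0$. This gives signs $Z^{k_0}_q$ for $q\in Q_{k_0}$.

Suppose we have signs $Z^{k-1}_q$ for all $q\in Q_{k-1}$. This set includes every $(k,\tau)$. Draw $h\in\{0,1\}^{t_{k-2}}$ bit by bit, following the prefix $\tau$ with $1$ with probability $(1+Z^{k-1}_{(k,\tau)})/2$. Call this distribution $P_k$.

The empty prefix has an extension with error zero. If only one child of $\tau$ has such an extension, (7) forces the draw to choose that child. Hence $P_k$ is supported on strings with error zero, and
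$$Z^k_q=\sum_hP_k(h)\,\hat f_k(h,q)$$
is a sign of $Y_q$ for all $q\in Q_k$. In particular $Z_i^{\max(i,k_0)}$ is a sign of $y_i$.

This recursion uses only $f$ and finitely many hard-coded bits. Apply it to the numbers $(X_i-r)/2$ with rational $r\in[-1,1]$. A sign greater than $-1$ certifies $X_i\ge r$, and a sign less than $1$ certifies $X_i\le r$. One of these can always be verified, so bisection estimates $X$ from $f$. ∎

**Lemma 16 (from signs to reflection).** If $X$ selects signs, there is a reflective oracle $O$ such that $X$-machines and $O$-machines can simulate each other's queries exactly.

*Proof.* Suppose $0\le a\le b\le1$, where $a=\sup_sa_s$ and $b=\inf_sb_s$ for $X$-estimable $a_s,b_s\in[0,1]$. For rational $r\in[0,1]$, the number
$$\sum_{s\ge1}2^{-s}\big[(a_s-r)^+-(r-b_s)^+\big]$$
is positive if $r<a$ and negative if $r>b$. Select its sign $z_r$.

Bisect $[0,1]$, moving right from the midpoint $r$ with probability $(1+z_r)/2$, as in [LTF16]. Every interval reached meets $[a,b]$. The expected limit therefore lies in $[a,b]$, and it is $X$-estimable. One application of sign selection handles any uniformly given family of such intervals.

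Now let $(\lambda_1,\dots,\lambda_d)$ be the output probabilities of an $X$-machine on one type. For $\alpha<d$ choose successively
$$q_\alpha\in\Big[\lambda_\alpha,\ 1-\sum_{\alpha'<\alpha}q_{\alpha'}-\sum_{\alpha'>\alpha}\lambda_{\alpha'}\Big],$$
and give the remaining mass to $q_d$. This yields $X$-estimable distributions $q\ge\lambda$, uniformly in the machine and its input.

For a machine $T$ that makes reflective-oracle queries, let $T[j]$ be the $X$-machine that answers them by running $T_j$. Let $q(j,T,w)$ be the completion just constructed for $T[j]$ on input $w$. For one fixed machine that never halts, every completion is valid. On its $i$-th input, redefine the action completion to give mass $(1+X_i)/2$ to $1$ and the rest to $0$.

Put $O^j_\alpha(T,w,r)=(1+z)/2$, where $z$ is a selected sign of $q_\alpha(j,T,w)-r$. By Lemma 2, an $X$-machine samples $O^j$, uniformly in $j$. The recursion theorem gives $j$ for which $T_j$ itself samples $O^j$.

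For $O=O^j$ we then have $\lambda^O_T=\lambda^X_{T[j]}$, so $O$ is reflective. An $O$-machine estimates $X$ by bisection on the machine that never halts. It can therefore simulate queries to $X$ by the procedure of Lemma 2. ∎

*Proof of Theorem 8.* We show that each condition is equivalent to sign selection.

*Each condition implies sign selection.* For (a) this is Lemma 5.

For (b), feed the dominant strategy a constant percept and read every action other than $1$ as $0$. This gives a source $\zeta'$ that dominates all sources. By Pinsker's inequality and the chain rule, its prediction errors are square-summable in mean under each source. The guesser
$$f(b_{<t})=\operatorname{clip}_{[0,1]}\Big(\tfrac12+t\big(\zeta'(1|b_{<t})-\tfrac12\big)\Big)$$
has regret at most $1/t$ plus twice the expected prediction error. Lemma 15 applies.

For (c), (d) and (e), let $\mu_\beta$ be the environment that draws bits from a source $\beta$ and pays $1$ for a correct guess and $0$ otherwise. Actions other than $1$ count as guessing $0$. For (e), let player 1 face $\mu_\beta$ and give the other players constant percepts. Convergence in probability of the bounded value gap implies convergence in mean.

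Let $f(b_{<t})$ be the probability that the given policy plays $1$ at time $t$ when the earlier bits are $b_{<t}$. It is $X$-estimable and does not depend on $\beta$. Actions do not influence the bits, and each bit is revealed by the action and reward. So $\mathbb E\ell_t=(1-\gamma)\operatorname{Reg}_t(f,\beta)$. By (4), Lemma 15 applies again.

*Sign selection implies each condition.* Lemma 16 gives (a). The completed machines give uniformly $X$-estimable enumerations of $\mathcal P^X$ and $\mathcal M^X$. Mixing the first with weights $2^{-j}$ gives (b). Condition (c) implies (d), and it implies (e) by applying Markov's inequality in the subjective environments.

It remains to prove (c). Such policies are obtained in [WHLT25] by Thompson sampling. We give a short direct argument, using the idea of [CCH19] that exploration should follow the remaining uncertainty.

Enumerate $\mathcal M^X$ as $\nu_1,\nu_2,\dots$. Put $\xi=\sum_j2^{-j}\nu_j$ and $w_j(h)=2^{-j}\nu_j(h)/\xi(h)$. Define
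$$F^{\pi'}_m(h)=\sum_jw_j(h)\Delta^{\pi'}_m(\nu_j,h),\qquad U(h)=\sum_m2^{-m}F_m(h),$$
again omitting the superscript for the uniform policy. Use (3) with
$$\eta(h_{<t})=\max_{s\le t}2^{s-t}U(h_{<s}).$$
By Jensen's inequality and (6),
$$\sum_t\mathbb E^\pi_\xi\big[F^\pi_m(h_{<t})^2\big]\le\sum_j2^{-j}mj<\infty.$$
Thus $F^\pi_m(h_{<t})\to0$ almost surely under $\xi^\pi$, and hence under each $\nu_j^\pi$.

During the $m$ steps following $h$, the exploration probability is at least $4^{-m}F_m(h)$. So $F_m^\pi\ge4^{-m^2}(F_m)^{m+1}$. It follows that $F_m$, $U$ and $\eta$ all tend to zero almost surely.

Under $\nu_j^\pi$, the process $1/w_j(h_{<t})$ is a nonnegative supermartingale, so it is almost surely bounded. Hence $\Delta_m(\nu_j,h_{<t})\to0$ for every $m$. By (5), $\ell_t\to0$ almost surely. Bounded convergence and (4) give $G_t(\pi,\nu_j)\to0$. ∎

## 8 Conclusion

Among oracle classes, the reflective ones are exactly those that learn all their own games without exceptional times. No computable bound on the sparsity of infinitely many exceptions restores this uniqueness. The same boundary appears for priors: domination with constant factors forces reflection, and domination with factors $c/g(t)$ does not, for any rate $g$.

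**Scope.** The players in Theorem 7 still share an oracle. The convergence statement concerns the exploring policy (3), while the exactly Bayes-optimal strategies are those of Definition 6. The exceptional times may depend on the game.

**Future work.** It remains to classify the oracle classes that learn their own members on a set of times of density one. It would also be interesting to know whether Theorem 8 extends to discounting with an unbounded effective horizon.

## References

[CCH19] M. K. Cohen, E. Catt and M. Hutter. A strongly asymptotically optimal agent in general environments. *IJCAI*, 2019.

[DM13] A. R. Day and J. S. Miller. Randomness for non-computable measures. *Transactions of the AMS* 365, 2013.

[FTC15] B. Fallenstein, J. Taylor and P. F. Christiano. Reflective oracles: A foundation for classical game theory. arXiv:1508.04145, 2015.

[FY01] D. P. Foster and H. P. Young. On the impossibility of predicting the behavior of rational agents. *PNAS* 98, 2001.

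[GMN21] N. Greenberg, J. S. Miller and A. Nies. Highness properties close to PA completeness. *Israel Journal of Mathematics* 244, 2021. arXiv:1912.03016.

[Hir76] M. W. Hirsch. *Differential Topology*. Springer, 1976.

[Joc89] C. G. Jockusch. Degrees of functions with no fixed points. *Logic, Methodology and Philosophy of Science VIII*, 1989.

[KL93] E. Kalai and E. Lehrer. Rational learning leads to Nash equilibrium. *Econometrica* 61, 1993.

[Kus26] D. Kusum. Solomonoff induction with reflective oracles. arXiv:2611.14454, 2026.

[Lev76] L. A. Levin. Uniform tests of randomness. *Soviet Mathematics Doklady* 17, 1976.

[LS96] E. Lehrer and R. Smorodinsky. Compatible measures and merging. *Mathematics of Operations Research* 21, 1996.

[LTF16] J. Leike, J. Taylor and B. Fallenstein. A formal solution to the grain of truth problem. *UAI*, 2016.

[Mil04] J. S. Miller. Degrees of unsolvability of continuous functions. *Journal of Symbolic Logic* 69, 2004.

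[MNW+25] A. Meulemans, R. Nasser, M. Wołczyk et al. Embedded universal predictive intelligence: a coherent framework for multi-agent learning. arXiv:2511.22226, 2025.

[Nac05] J. H. Nachbar. Beliefs in repeated games. *Econometrica* 73, 2005.

[Ram96] E. A. Ramos. Equipartition of mass distributions by hyperplanes. *Discrete & Computational Geometry* 15, 1996.

[WHLT25] C. Wyeth, M. Hutter, J. Leike and J. Taylor. Limit-computable grains of truth for arbitrary computable extensive-form (un)known games. arXiv:2508.16245, 2025.

## A Existence of a Symmetric Fixed Point

*Proof of Lemma 10.* Choose a closed ball $B$, centered at the origin, with $D$ in its interior. Extend $F$ and the $E_{i,l}$ to $B\times\mathbb S$ using the nearest-point projection onto $D$.

The group $\{\pm1\}^L$ acts freely on $B\times\mathbb S$. The quotient is the compact manifold with boundary
$$K=B\times\mathbb{RP}^{d_1}\times\dots\times\mathbb{RP}^{d_L}.$$
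Consider maps from $B\times\mathbb S$ to $\mathbb R^N\times\prod_i\mathbb R^{d_i}$ whose first component is invariant and whose $(i,l)$ component transforms by $\theta_{I(i,l)}$. They are the sections of a vector bundle over $K$ of rank $\dim K$.

One such section is $\Psi_1=(x-F,E)$. Any zero of $\Psi_1$ has $x\in D$ and proves the lemma. Write $v_i=(v_{i,0},\dots,v_{i,d_i})$, and define a second section $\Psi_0=(x,E^0)$ by
$$E^0_{i,l}(v)=v_{i,l}\prod_{j\in I(i,l)\setminus\{i\}}v_{j,0}.$$
All indices in this product are smaller than $i$. By induction on $i$, the zeros of $\Psi_0$ are exactly the points with $x=0$ and $v_i=(\pm1,0,\dots,0)$ for every $i$. They form one point of $K$. In the local coordinates $x$ and $v_{i,l}$ with $l\ge1$, the Jacobian there is diagonal with entries $\pm1$. So this zero is transverse.

The linear homotopy from $\Psi_0$ to $\Psi_1$ has first component $x-\tau F$ for $\tau\in[0,1]$. It does not vanish when $x\in\partial B$. If $\Psi_1$ had no zero, the homotopy would thus be nonzero on the compact set
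$$(\partial K\times[0,1])\cup(K\times\{1\}).$$
Make the homotopy constant near $\tau=0$. By smooth approximation and transversality [Hir76], perturb it to a smooth section that is transverse to the zero section, unchanged near $\tau=0$, and still nonzero on that compact set. Its zero set is a compact one-dimensional manifold with exactly one boundary point. This is impossible, so $\Psi_1$ has a zero. ∎
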